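\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ibb}{\mathbb{I}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Meta Sparse Principal Component Analysis\\ under Limited Correlation Takes $s^{7/6}$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banerjee and Honorio recover the support of a sparse principal subspace by pooling $m$ tasks with $n$ samples each. They assume that each coordinate is sub-Gaussian and that the correlation $\eta$ between the $s$ relevant variables and the others is $O(1/s)$. We determine, up to logarithmic factors, how far any estimator can improve on their guarantee. If every relevant variable has leverage at least $\mu$, the minimax total sample size is
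\[
\frac{1+\eta^2s}{\mu}+\frac{s^{5/6}}{\mu^{1/3}}.
\]
For leverages of order $1/s$ this is $s^{7/6}+\eta^2s^2$. Hence the familiar rate $s\log p$ is unattainable in this model, even for binary data, identical tasks and $\eta=0$. The correlation condition can be relaxed from $1/s$ to $s^{-5/12}$ at no cost, and no further. The same rate governs the novel task. The upper bound is attained by a forward selection rule that takes a maximum over independent estimates of the subspace.
\end{abstract}

\section{Introduction}
Support recovery in sparse principal component analysis (PCA) asks which $s$ of $p$ variables enter the principal component (PC) matrix $\Pi$, the projector onto the leading $k$ eigenvectors of a covariance matrix $\Sigma$. Banerjee and Honorio \cite{BH} study this question when the data come from many related tasks. They recover the support $J$ from the pooled samples and then use $J$ to reduce the dimension of a novel task.

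\paragraph{Practical Applications.} Their model asks only that each \emph{coordinate} be sub-Gaussian. It therefore covers all bounded data, such as genotypes, votes or binary questionnaires, whatever the dependence between the variables. This is much weaker than asking that every linear combination be sub-Gaussian with a common constant.

\paragraph{Motivation.} Suppose that the eigenvalues are bounded, the spectral gap is constant, and the leverages $\Pi_{j,j}$, $j\in J$, have order $1/s$. The conditions of \cite[Theorem 4.5]{BH} then call for at least order $s^4\log p$ samples. For one task, the earlier analysis of Lei and Vu \cite[Theorem 2]{LV} applies to the same distributions and needs $s^3\log p$ samples, or $s^2\log p$ under an extra condition on the entries of $\Sigma_{J,J}$. Both papers impose the limited correlation condition
\begin{equation}\label{eq:lcc}
\|\Sigma_{J^c,J}\|_{2,\infty}<\frac{\lambda_k-\lambda_{k+1}}{8|J|}.
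\end{equation}
The known information-theoretic lower bound is $s\log p$ \cite{AW}, which is the right order in the Gaussian spiked model. The known barriers near $s^2$ are computational: they assume hardness of planted clique \cite{BR} or concern a particular relaxation \cite{KNV}. Conditions like \eqref{eq:lcc} can often be removed by changing the penalty \cite{GWL,LW}. Recent algorithms also handle general covariances when the data are sub-Gaussian in every direction \cite{KSTZ}.

It is thus natural to expect that, with unlimited computation, the guarantee of \cite{BH} could be improved to $s\log p$. We show that it cannot, and we find the correct exponent.

\begin{table}[ht]
\caption{Notation}
\centering\small
\begin{tabular}{llll}
\hline
$A_{I,J}$ & submatrix with rows $I$, columns $J$ & $A_j$, $A_I$ & row $j$, rows in $I$\\
$\|\cdot\|$, $\|\cdot\|_F$ & Euclidean or operator norm, Frobenius norm & $\|A\|_{2,\infty}$ & $\max_j\|A_j\|$\\
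$\lambda_l(A)$, $\lambda_l$ & $l$-th largest eigenvalue of $A$, of $\Sigma$ & $\inner AB$ & $\mathrm{tr}(A^\top B)$\\
\hline
\end{tabular}
\end{table}

\paragraph{Contributions.} Section \ref{sec:model} states the model and our estimator. Section \ref{sec:aux} gives lower and upper bounds that match up to logarithms, jointly in the sparsity, the leverage, the correlation and the number of tasks. To our knowledge, this is the first unconditional lower bound under \eqref{eq:lcc} that exceeds $s\log p$ by a power of $s$ at leverage $1/s$, and the first subquadratic upper bound for this class of distributions. Section \ref{sec:novel} treats the novel task.

\section{Preliminaries}
Fix an integer $k\ge1$ and numbers $\sigma\ge2$, $\lb\ge4$ and $\delta\in(0,1]$. The positive constants $c$, $C$ and $s_0$ depend only on these four values, and $c,C$ may change from line to line.

\begin{definition}\label{def:env}
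A \emph{task} is a centred distribution on $\real^p$ with $\E e^{xX_j}\le e^{\sigma^2x^2/2}$ for every coordinate $j$ and every $x\in\real$. An \emph{environment} is a distribution over tasks.
\end{definition}

\paragraph{Problem Formulation.} We draw $m$ tasks independently from an environment and observe $n$ independent samples from each. Task $i$ has covariance $\Sigma^{(i)}$. Let $\Pi$ be the rank-$k$ PC matrix of $\Sigma:=\E\Sigma^{(i)}$. Following \cite{BH}, we call $J:=\{j:\Pi_{j,j}>0\}$ the support union. The goal is to recover $J$ exactly.

\section{Our Meta-Learning Model}\label{sec:model}
Throughout, $s_0\le s\le p$, $\ 0<\mu\le 1/(10s)$ and $\eta,L\in[0,\lb]$.

\begin{assumption}[Spectrum]\label{as:gap} $\lambda_1\le\lb$ and $\lambda_k-\lambda_{k+1}\ge\delta$.\end{assumption}
\begin{assumption}[Sparsity] $|J|\le s$, and $\Pi_{j,j}\ge\mu$ for all $j\in J$.\end{assumption}
\begin{assumption}[Correlation]\label{as:cor} $\|\Sigma_{J^c,J}\|_{2,\infty}\le\eta$.\end{assumption}
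\begin{assumption}[Heterogeneity] $\|\Sigma^{(i)}-\Sigma\|\le L$ almost surely.\end{assumption}

Let $\mathcal M$ be the class of environments that satisfy these assumptions, and put
\[
\Psi=\Psi(s,\mu,\eta):=\frac{1+\eta^2s}{\mu}+\frac{s^{5/6}}{\mu^{1/3}},\qquad \ell:=\log(p/\mu).
\]

\begin{remark}
This is the additive case $R^{(i)}=\Ibb_p$ of the model in \cite{BH}, so our lower bound applies to their full model. Their multiplicative perturbations can move $\E\Sigma^{(i)}$ away from the target $\Sigma$. The proof of our upper bound is unchanged if that shift has operator norm at most $c\sqrt\mu$.
\end{remark}

\subsection{The Estimator}\label{sec:est}
The estimator is given $s,\mu,\eta$. It uses a large constant $C_0$, a small constant $\epsilon$ and a large constant $C_1$, chosen in this order and before $s_0$. Set
\[
K=C_0\sqrt\ell,\quad \nu=\frac{\epsilon}{\sqrt\Psi},\quad \zeta=\epsilon\sqrt\mu,\quad \tau=\sqrt{\epsilon\mu},\quad \chi=\zeta+s^{1/4}\nu,\quad \theta=1-\frac{\delta^2}{8\lb^2},\quad r=\Big\lceil\frac{\ell}{\log(1/\theta)}\Big\rceil .
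\]
Replace every sample with $\|X\|_\infty>K$ by $0$. List the first sample of every task, then the second sample of every task, and so on. Cut this list into consecutive batches, the first of size $N_1=\lceil C_1\ell^5\Psi\rceil$ and the others of size $N_0=\lceil C_1\ell^2\Psi\rceil$. The matrix $S$ of a batch is its average of $XX^\top$. No batch is used twice.

\begin{enumerate}
\item \emph{Initialisation.} On the first batch, maximise $\inner S{WW^\top}$ over $W\in\real^{p\times k}$ with orthonormal columns and at most $s$ non-zero rows.
\item \emph{Pruning.} Repeat $2r$ times. With a new batch, form $Y=SW$ and obtain $\tilde Y$ by zeroing the rows of norm at most $\tau$. Replace $W$ by $\tilde Y(\tilde Y^\top\tilde Y)^{-1/2}$. At the end, let $T$ index the non-zero rows of $W$.
\item \emph{Forward selection.} Repeat $r$ times. From two new batches form $\hat b_j=S_{T,j}$ and $\hat b'_j=S'_{T,j}$. From each of $\lceil160\ell\rceil$ further batches form the rank-$k$ PC matrix $\hat\Pi_l$ of $S_{T,T}$. Add to $T$ every $j\notin T$ for which
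\[
\text{(a)}\ \ \inner{\hat b_j}{\hat b'_j}>(\eta+\chi)^2\qquad\text{or}\qquad\text{(b)}\ \ \max_l\|\hat\Pi_l\hat b_j\|>\tau .
\]
\end{enumerate}
The output is $\hat J=T$, or the empty set if some operation is undefined. The first stage is the exhaustive estimator studied in \cite{VL}. The second is a row-wise form of Ma's thresholded orthogonal iteration \cite{Ma}, with fresh batches as in \cite{KSTZ}. The pair of tests in the third stage produces the exponent $7/6$.

\section{Support Union Recovery for the Auxiliary Tasks}\label{sec:aux}

\begin{theorem}[Lower Bound]\label{thm:lower}
Suppose that
\[
mn\le c\Big(\Psi+\frac{\log p}{\mu}\Big)\qquad\text{or}\qquad m\le \frac{cL^2}{\mu}.
\]
Then every estimator $\hat J$ has $\prob(\hat J\ne J)\ge1/3$ for some environment in $\mathcal M$. For $k=1$, this environment can be taken to generate data in $\{-1,1\}^p$. Under the first condition it can be taken to consist of a single task.
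\end{theorem}

\begin{theorem}[Upper Bound]\label{thm:upper}
If $mn\ge C\ell^5\Psi$ and $m\ge C\ell L^2/\mu$, then the estimator of Section \ref{sec:est} has $\prob(\hat J=J)\ge0.99$ for every environment in $\mathcal M$.
\end{theorem}

For $\mu=1/(10s)$ we have $\Psi\asymp s^{7/6}+\eta^2s^2$. The optimal total sample size is therefore $s^{7/6}$, up to logarithms, under \eqref{eq:lcc} and for all $\eta\le s^{-5/12}$. Beyond that point it grows like $\eta^2$ for every estimator. When $\eta=0$, the term $s^{5/6}\mu^{-1/3}$ exceeds the classical term $1/\mu$ exactly when $\mu>s^{-5/4}$.

\subsection{Sketch of Proof for Theorem \ref{thm:lower}}
The full proof is in Appendix \ref{app:lower}. Let $N=mn$. We hide two perturbations in one random direction $h$ inside the support.
\begin{enumerate}
\item An event of probability $c/N$, which is typically never observed, tilts the leading eigenvector towards $h$. A binary vector on $s$ coordinates has squared norm $s$, so the tilt has order $s/N$.
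\item One further variable receives covariance $\beta h$ with the support. Since $h$ is unknown, this is undetectable for $\beta^2\le c\sqrt s/N$.
\end{enumerate}
Neither perturbation changes the support by itself. Together they give the further variable a leverage of order $\beta^2(s/N)^2\asymp s^{5/2}/N^3$. This exceeds $\mu$ until $N\asymp s^{5/6}\mu^{-1/3}$.

The base distribution is of the planted type used in \cite{BR}, and the second perturbation is analysed by Ingster's mixture method \cite{IS}. Unobserved rare events are a standard device for heavy-tailed means \cite{DLLO}. Products of two aligned perturbations appear in semiparametric lower bounds \cite{RTLV}.

\subsection{Sketch of Proof for Theorem \ref{thm:upper}}
The full proof is in Appendix \ref{app:upper}. Pruning leaves a set $T\subseteq J$ that carries most of $\Pi$. Let $\Pi_T$ be the PC matrix of $\Sigma_{T,T}$ and let $b_j=\Sigma_{T,j}$. We must find the variables with $\|\Pi_Tb_j\|\gtrsim\sqrt\mu$.

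Take $\eta=L=0$ and ignore logarithms. Test (a) catches all $j$ with $\|b_j\|^2\gtrsim\sqrt s/N$. For the others, replacing $\Pi_T$ by an estimate costs $\|b_j\|\sqrt{s/N}$, which would only give the exponent $5/4$. However, this error vanishes for $j\notin J$, so it is harmful in one direction only. Its linear part is a centred sum with increments of order $\|b_j\|s/N$. With constant probability it is therefore no more negative than a constant times $\|b_j\|s/N$. The maximum in test (b) finds a batch where this happens. The remaining error is the same product that appears in the lower bound.

\section{Support Recovery for the Novel Task}\label{sec:novel}
Suppose that $J$ is known. As in \cite{BH}, the novel task is tied to the earlier ones only by the requirement that its PC support $J'$ lie in $J$.

\begin{theorem}[Novel Task]\label{thm:novel}
Let $s_0\le s'\le|J|$, $\ 0<\mu'\le1/(10s')$ and $\eta'\in[0,\lb]$. Consider novel tasks with $J'\subseteq J$ that satisfy Assumptions \ref{as:gap}--\ref{as:cor} with these parameters. Then $C\log^5(|J|/\mu')\,\Psi(s',\mu',\eta')$ samples suffice to recover $J'$ with probability $0.99$. With at most $c\,(\Psi(s',\mu',\eta')+\log|J|/\mu')$ samples, every estimator fails with probability at least $1/3$ on some such task, however much auxiliary data it has.
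\end{theorem}

The proof is in Appendix \ref{app:novel}. In this model, knowing the support union replaces $p$ by $|J|$ inside the logarithms but does not lower the exponent $7/6$.

\section{Future Studies}
Our bounds differ by a power of $\ell$, which we have not optimised. The initialisation is exhaustive, and \cite{BR} suggests that a polynomial-time replacement needs about $s^2$ samples. Our hard instances are not sub-Gaussian in every direction with a dimension-free constant, so the exponent $7/6$ is not a claim about Gaussian data. It would be interesting to know how the exponent varies under intermediate moment assumptions.

\appendix
\section{Technical Desiderata}

\begin{lemma}[Matrix Bernstein {\cite[Theorem 1.4]{Tropp}}]\label{lem:bern}
Let $A_i$ be independent centred symmetric $q\times q$ matrices with $\|A_i\|\le a$ and $\|\sum_i\E A_i^2\|\le v$. Then $\prob(\|\sum_iA_i\|\ge x)\le2q\exp\{-x^2/(2v+2ax/3)\}$ for all $x>0$.
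\end{lemma}

The next lemma is \cite[Lemma 3.5]{RV}, after rescaling and padding the vectors with zeros.
\begin{lemma}\label{lem:rv}
Let $x_1,\dots,x_N\in[-K,K]^p$, let $\xi_i$ be independent uniform signs, and let $s\ge2$. Write $\|A\|_{(s)}=\max_{|T|\le s}\|A_{T,T}\|$. Then
\[
\E\Big\|\sum_i\xi_ix_ix_i^\top\Big\|_{(s)}\le CK\sqrt s\,\log s\,\log(p+N)\,\Big\|\sum_ix_ix_i^\top\Big\|_{(s)}^{1/2}.
\]
\end{lemma}

For $W\in\real^{p\times k}$ with orthonormal columns, define $d(W)=\|(\Ibb-\Pi)W\|_F$. The first inequality below is the curvature bound of \cite{VL}.
\begin{lemma}\label{lem:curv}
$\delta\,d(W)^2\le\inner\Sigma{\Pi-WW^\top}\le\lb\,d(W)^2$.
\end{lemma}
\begin{proof}
In an eigenbasis $(u_l)$ of $\Sigma$, the middle term is $\sum_{l\le k}\lambda_l(1-\|W^\top u_l\|^2)-\sum_{l>k}\lambda_l\|W^\top u_l\|^2$. In each sum the weights are non-negative and add up to $d(W)^2$.
\end{proof}

\begin{lemma}\label{lem:pert}
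Let $0\preceq A\preceq\lb\Ibb$, with its top $k$ eigenvalues at distance at least $\delta/2$ from the others. Write $\Pi(A)$ for its rank-$k$ PC matrix. There is a linear map $\mathcal L$ on symmetric matrices with $\|\mathcal L(E)\|\le C\|E\|$ for all $E$, and
\[
\|\Pi(A+E)-\Pi(A)-\mathcal L(E)\|\le C\|E\|^2\quad\text{whenever }\|E\|\le\delta/8 .
\]
\end{lemma}
\begin{proof}
Take a contour of length at most $C$ that encloses exactly the top $k$ eigenvalues and stays at distance at least $\delta/4$ from the spectrum. Expand $\Pi(A+E)=\frac1{2\pi i}\oint(z-A-E)^{-1}dz$ in a Neumann series. The linear term is $\mathcal L(E)=\frac1{2\pi i}\oint(z-A)^{-1}E(z-A)^{-1}dz$, and the remainder is bounded by a geometric series.
\end{proof}

The last lemma is an instance of the fourth moment method \cite{Berger}.
\begin{lemma}\label{lem:anti}
If $Q$ is a sum of independent centred variables, each bounded by $a$ in absolute value, then $\prob(Q\ge-2a)\ge1/16$.
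\end{lemma}
\begin{proof}
Let $v=\E Q^2$. If $v\le a^2$, apply Chebyshev's inequality. Otherwise $\E Q^4\le3v^2+a^2v\le4v^2$, and H\"older's inequality gives $\E|Q|\ge v^{3/2}/(\E Q^4)^{1/2}\ge\sqrt v/2$. Hence $\E Q_+\ge\sqrt v/4$ and $\prob(Q>0)\ge(\E Q_+)^2/v\ge1/16$.
\end{proof}

\section{Proofs of Main Theorems}
\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We build rank-one examples on $p-k+1$ binary coordinates. They have at most $s-k+1$ relevant variables, $\lambda_1\le4$ and $\lambda_1-\lambda_2\ge1$. Appending $k-1$ independent coordinates, uniform on $\{-2,2\}$, turns them into rank-$k$ examples.

Put $N=mn$. It suffices to treat each term of the bound separately. We use the following form of Le Cam's argument: if two mixtures of environments have different supports and their data laws are within total variation $1/3$, then every estimator errs with probability at least $1/3$ in one of those environments.

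\medskip\noindent\textsc{Step 1. A family of binary tasks.}
Let $t$ be the largest even integer with $2t+1\le s-k+1$, so that $s/3\le t\le s/2$. Take disjoint sets $A,B$ of $t$ coordinates each, and one more coordinate labelled $0$. Let $\kappa=1/200$, let $\beta,\alpha_+,\alpha_-\in[0,\kappa]$, and let $\xi\in\{-1,1\}^B$ have sum zero.

The task $P(\xi,\beta,\alpha_+,\alpha_-)$ is defined as follows. All coordinates outside $A\cup B$, including $X_0$, are independent uniform signs. Given another independent uniform sign $\rho$:
\begin{itemize}
\item with probability $1/t$, set $(X_A,X_B)=\rho(\mathbf 1,\mathbf 1)$;
\item with probabilities $\alpha_\pm/t$, set $(X_A,X_B)=\rho(\mathbf 1,\pm\xi)$;
\item with the remaining probability $w$, draw the coordinates in $A\cup B$ as signs that are independent given $X_0$, with mean $0$ on $A$ and mean $\beta\xi_jX_0/\sqrt t$ at $j\in B$.
\end{itemize}
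Every coordinate is a uniform sign. The vectors $a=\mathbf 1_A/\sqrt t$, $b=\mathbf 1_B/\sqrt t$, $h=\xi/\sqrt t$ and $e=e_0$ are orthonormal, and
\[
\Sigma=D+(a+b)(a+b)^\top+\sum_\pm\alpha_\pm(a\pm h)(a\pm h)^\top+w\beta(eh^\top+he^\top)+w\beta^2hh^\top .
\]
Here $D$ is diagonal and equals $w$ on $A$, $w(1-\beta^2/t)$ on $B$, and $1$ elsewhere. With $u=(a+b)/\sqrt2$,
\[
\|\Sigma-\Ibb-2uu^\top\|\le2/t+5\kappa+\kappa^2\le1/30 .
\]
Thus $\lambda_1\in[2.9,3.1]$ and $\lambda_2\le1.1$. The leading unit eigenvector $v$ satisfies $(\lambda_1-1)\|(\Ibb-uu^\top)v\|\le1/30$, so $\|v-u\|\le0.03$ after a choice of sign.

The span of $a,b,h,e$ is invariant under $\Sigma$ and $\lambda_1$ is simple. Hence $v=v_aa+v_bb+v_hh+v_ee$, with $v_a,v_b\ge0.67$ and $|v_h|\le0.03$. Every coordinate in $A\cup B$ therefore has leverage at least $0.6^2/t\ge\mu$. The eigenvector equations in the directions $e$ and $h$ are
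\[
(\lambda_1-1)v_e=w\beta v_h,\qquad(\lambda_1-h^\top\Sigma h)v_h=(\alpha_+-\alpha_-)v_a+w\beta v_e .
\]
They give
\[
v_e=\frac{w\beta(\alpha_+-\alpha_-)v_a}{(\lambda_1-1)(\lambda_1-h^\top\Sigma h)-w^2\beta^2}.
\]
The denominator lies in $(0,5]$ and $wv_a\ge1/2$. We obtain two kinds of single-task environments in $\mathcal M$.
\begin{itemize}
\item[(H0)] If $\alpha_+=\alpha_-$ and $\beta\le\eta$, then $J=A\cup B$ and $\|\Sigma_{J^c,J}\|_{2,\infty}=w\beta\le\eta$.
\item[(H1)] If $\beta(\alpha_+-\alpha_-)\ge10\sqrt\mu$, then $J=A\cup B\cup\{0\}$, $\ v_e^2\ge\mu$ and $\Sigma_{J^c,J}=0$.
\end{itemize}

\medskip\noindent\textsc{Step 2. The term $s^{5/6}\mu^{-1/3}$.}
Suppose that $N\le M:=c_1s^{5/6}\mu^{-1/3}$, and put
\[
\alpha=\kappa t/M,\qquad\beta^2=\kappa^2\sqrt t/M .
\]
For a small absolute constant $c_1$ we have $\alpha^2\beta^2=\kappa^4t^{5/2}/M^3\ge100\mu$. Also $M\ge c_1s^{7/6}\ge t$ for $s\ge s_0$, so $\alpha,\beta\le\kappa$. Thus $P_\xi=P(\xi,\beta,\alpha,0)$ is of type (H1). The task $P_0=P(\xi,0,0,0)$ is of type (H0) and does not depend on $\xi$. Both have $\Sigma_{J^c,J}=0$.

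Let $Q_\xi=P(\xi,\beta,0,0)$. Coupling the cases in the definition gives
\[
\mathrm{TV}(P_\xi^{\otimes N},Q_\xi^{\otimes N})\le N\alpha/t\le\kappa.
\]
Consider the Markov kernel that overwrites $(X_A,X_B)$ by $\rho(\mathbf 1,\mathbf 1)$ with probability $1/t$. It maps the uniform law $F_0$ to $P_0$. It maps the law $F_\xi$ with density $\prod_{j\in B}(1+\beta\xi_jx_0x_j/\sqrt t)$ relative to $F_0$ to $Q_\xi$.

Draw $\xi=(\xi',-\xi')$ with $\xi'$ uniform on $\{-1,1\}^{t/2}$, and let $\tilde\xi$ be an independent copy. Then
\begin{align*}
1+\chi^2\big(\E_\xi F_\xi^{\otimes N}\,\|\,F_0^{\otimes N}\big)
&=\E\prod_{j\in B}\Big(1+\frac{\beta^2\xi_j\tilde\xi_j}{t}\Big)^N
\le\E\exp\Big(\frac{N\beta^2\inner\xi{\tilde\xi}}t\Big)\\
&=\cosh\Big(\frac{2N\beta^2}t\Big)^{t/2}\le\exp\Big(\frac{N^2\beta^4}t\Big)\le e^{\kappa^4}.
\end{align*}
By data processing and the triangle inequality, $\mathrm{TV}(\E_\xi P_\xi^{\otimes N},P_0^{\otimes N})\le2\kappa<1/3$.

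\medskip\noindent\textsc{Step 3. The term $\log p/\mu$.}
For $j\ge4$ and $|\gamma|\le1/4$, define a binary task $G_{j,\gamma}$ as follows. The variables $X_1=X_2=X_3$ equal one uniform sign, $\E[X_j\mid X_1]=\gamma X_1$, and all other coordinates are independent uniform signs. On the span of $(e_1+e_2+e_3)/\sqrt3$ and $e_j$, the covariance is
\[
\begin{pmatrix}3&\sqrt3\gamma\\ \sqrt3\gamma&1\end{pmatrix}.
\]
Hence $\lambda_1\in[3,3.1]$ and $\lambda_2\le1$. The first three leverages are at least $1/4$, and that of $j$ is at least $\gamma^2/4$. The support is $\{1,2,3,j\}$ if $\gamma\ne0$ and $\{1,2,3\}$ otherwise. In both cases $\Sigma_{J^c,J}=0$.

Take $\gamma=2\sqrt\mu$. Since $\mathrm{KL}(G_{j,\gamma}\|G_{4,0})\le\gamma^2$, Fano's inequality over the $p-k-2$ choices of $j$ gives error at least $1/3$ when $N\le c\log p/\mu$. This also covers the term $1/\mu$.

\medskip\noindent\textsc{Step 4. The term $\eta^2s/\mu$.}
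Let $\beta=\kappa\eta/\lb$. If $\beta<20\sqrt\mu/\kappa$, then $\eta^2s/\mu\le Cs\le C/\mu$ and Step 3 applies. Otherwise put $\alpha=10\sqrt\mu/\beta\le\kappa/2$ and fix $\xi$. The tasks
\[
P(\xi,\beta,\tfrac\kappa2,\tfrac\kappa2)\qquad\text{and}\qquad P(\xi,\beta,\tfrac{\kappa+\alpha}2,\tfrac{\kappa-\alpha}2)
\]
are of types (H0) and (H1). They differ only in two mixture weights, so the $\chi^2$ divergence of the second from the first is at most $\alpha^2/(\kappa t)\le C\mu/(\eta^2s)$. Since $\mathrm{KL}\le\chi^2$, Pinsker's inequality gives total variation at most $1/3$ when $N\le c\eta^2s/\mu$.

\medskip\noindent\textsc{Step 5. The number of tasks.}
Suppose that $1\le m\le cL^2/\mu$, and let $\gamma=L/(4\lb)$. Draw the tasks $G_{4,\pm\gamma}$ with probabilities $(1\pm q)/2$, where $q=0$ or $q=2\sqrt\mu/\gamma$. For small $c$ we have $q^2\le mq^2\le1/5$.

The mean covariance is that of $G_{4,q\gamma}$, and $\|\Sigma^{(i)}-\Sigma\|\le2\sqrt3\gamma\le L$. So both environments lie in $\mathcal M$, and their supports differ. Even if the tasks are revealed, the KL divergence is at most $mq^2$. Pinsker's inequality completes the proof.\qed

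\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
The estimator uses $O(\ell^2)$ batches and $O(\ell^5\Psi)$ samples, so enough data are available. In the rest of this proof $C$ does not depend on $\epsilon$ or $C_1$. Put $\omega=\zeta+\sqrt s\,\nu$. The definitions give
\begin{equation}\label{eq:par}
\nu\le\zeta=\sqrt\epsilon\,\tau,\qquad \sqrt s\,\nu\le\epsilon,\qquad\omega\le2\epsilon,\qquad\eta\omega\le C\zeta,\qquad s^{5/4}\nu^3\le\zeta,\qquad\theta^r\le\mu/p .
\end{equation}

\medskip\noindent\textsc{Step 1. The batches.}
For large $C_0$, truncation changes the second moment matrix of any task by at most
\[
\big(\E\|X\|^4\,\prob(\|X\|_\infty>K)\big)^{1/2}\le Cp^{3/2}e^{-K^2/(4\sigma^2)}\le\mu\le\zeta/4
\]
in operator norm. In any batch, each task has weight at most $w=1/m+1/N_0$. With probability $1-e^{-10\ell}$, the weighted average of $\Sigma^{(i)}-\Sigma$ has norm at most $CL\sqrt{\ell w}$. This follows from Lemma \ref{lem:bern} if $\ell w\le1$, and it is trivial otherwise. By the hypothesis on $m$ and the choice of $C_1$, the bound is at most $\zeta/4$.

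Condition on tasks for which this holds in all batches. The samples are now independent, and each batch matrix has the form
\[
S=\Sigma+\Delta+Z,\qquad \Delta\text{ deterministic},\quad\|\Delta\|\le\zeta,\quad\E Z=0 .
\]
A truncated sample satisfies $\E X_j^2\inner Xu^2\le2\lb K^2\|u\|^2$ and $|X_j\inner Xu|\le K^2\|u\|_1$. It also satisfies $\|X_T\|^2\le sK^2$ for $|T|\le s$. For large $C_1$, the quantity $K^2\ell/N_0$ is an arbitrarily small multiple of $\nu^2$. By Lemma \ref{lem:bern}, each of the following then holds with probability at least $1-e^{-10\ell}$:
\begin{align}
|e_j^\top Zu|&\le\nu\|u\|&&\text{for fixed $j$ and fixed $u$ with at most $\nu^{-2}$ non-zero entries},\label{eq:c1}\\
\|Z_{T,T}\|&\le\sqrt s\,\nu&&\text{for fixed $T$ with $|T|\le s$}.\label{eq:c2}
\end{align}
We use these bounds at most $Cp^2\ell^2$ times, always with $u$ and $T$ determined by other batches. We assume from now on that all these instances hold.

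\medskip\noindent\textsc{Step 2. Initialisation.}
For the first batch, let $x=\E\|Z\|_{(s)}$. Symmetrisation, Lemma \ref{lem:rv} and Jensen's inequality give
\[
x\le CK\sqrt{s/N_1}\,\log s\,\log(p+N_1)\,\sqrt{x+2\lb}.
\]
Since $s\le\Psi\le Cp/\mu$, the coefficient of $\sqrt{x+2\lb}$ tends to zero as $C_1\to\infty$, uniformly in the parameters. By Markov's inequality, $\|Z\|_{(s)}\le\epsilon^2$ with probability at least $0.995$. Also $\zeta\le\epsilon^2$ for $s\ge s_0$. The optimality of $W$ and Lemma \ref{lem:curv} give
\[
\delta\,d(W)^2\le\inner{S-\Sigma}{WW^\top-\Pi}\le2k\|S-\Sigma\|_{(s)}\le4k\epsilon^2 .
\]

\medskip\noindent\textsc{Step 3. Pruning.}
We show by induction that every iterate has $d(W)\le\sqrt\epsilon$ and at most $\nu^{-2}$ non-zero rows. Step 2 gives this at the start. Write $W^+$ for the next iterate and decompose
\[
Y=M+G+F,\qquad M=\Pi\Sigma W,\quad G=(\Ibb-\Pi)\Sigma W,\quad F=(\Delta+Z)W .
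\]
We have $\|G\|_F\le\lambda_{k+1}d(W)$. By \eqref{eq:c1}, $\|F_j\|\le C\zeta$ for every $j$, and $\|F_J\|_F\le\sqrt k\,\omega$.

Let $U$ hold the top $k$ eigenvectors of $\Sigma$. The singular values of $U^\top W$ are at least $\sqrt{1-\epsilon}$, so those of $M$ are at least $\lambda_k\sqrt{1-\epsilon}$. For the same reason $\|M_j\|\ge\delta\sqrt\mu/2$ for $j\in J$, while $M_j=0$ for $j\notin J$.

If a row $j\in J$ is zeroed, then $\|G_j+F_j\|\ge\|M_j\|-\tau\ge(1-C\sqrt\epsilon)\|M_j\|$. If a row $j\notin J$ is kept, then $\|G_j\|\ge\|Y_j\|-C\zeta\ge(1-C\sqrt\epsilon)\|Y_j\|$. So in all cases
\[
\|\tilde Y_j-M_j\|\le(1+C\sqrt\epsilon)\,\|G_j+\mathbf 1\{j\in J\}F_j\| .
\]
Summing over the rows,
\[
\|\tilde Y-M\|_F\le(1+C\sqrt\epsilon)\big(\lambda_{k+1}d(W)+\sqrt k\,\omega\big)\le C\sqrt\epsilon .
\]
The singular values of $\tilde Y$ therefore lie in $[(1-C\sqrt\epsilon)\lambda_k,\,C]$. Since $(\Ibb-\Pi)M=0$ and $\lambda_{k+1}/\lambda_k\le1-\delta/\lb$, for small $\epsilon$ we get
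\begin{equation}\label{eq:contract}
d(W^+)\le\theta\,d(W)+C\omega\le\sqrt\epsilon .
\end{equation}
The number of non-zero rows is at most $\|\tilde Y\|_F^2/\tau^2\le C/(\epsilon\mu)\le\nu^{-2}$. This closes the induction.

By \eqref{eq:contract}, $d(W)\le C\omega$ from iteration $r$ onwards. For $j\notin J$ we have $\Sigma_{j,J}\Pi_J=e_j^\top\Sigma\Pi=e_j^\top\Pi\Sigma=0$. Hence, for any $W$ with orthonormal columns,
\begin{equation}\label{eq:leak}
\|\Sigma_{j,J}W_J\|\le\eta\,d(W)\qquad(j\notin J).
\end{equation}
In the last $r$ iterations, \eqref{eq:par} and \eqref{eq:leak} give $\|Y_j-\Sigma_{j,J^c}W_{J^c}\|\le C\zeta$ for $j\notin J$. As before, this implies $\|\tilde Y_j\|\le(1+C\sqrt\epsilon)\|\Sigma_{j,J^c}W_{J^c}\|$. Since $\|\Sigma_{J^c,J^c}\|\le\lambda_{k+1}$, we obtain
\[
\|W^+_{J^c}\|_F\le\theta\|W_{J^c}\|_F .
\]
The final iterate thus has $\|W_{J^c}\|_F\le\sqrt\epsilon\,\mu/p$. Each of its non-zero rows has norm at least $\tau/C$, which is larger. So $W_{J^c}=0$.

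Define the deficit of a set $T$ by $\Phi(T)=\sum_{l\le k}\big(\lambda_l-\lambda_l(\Sigma_{T,T})\big)$. By Ky Fan's principle and Lemma \ref{lem:curv}, pruning ends with
\begin{equation}\label{eq:inv}
T\subseteq J,\qquad\Phi(T)\le C\omega^2\le\delta/2 .
\end{equation}

\medskip\noindent\textsc{Step 4. One round of forward selection.}
Assume \eqref{eq:inv}. By interlacing, the top $k$ eigenvalues of $\Sigma_{T,T}$ are at least $\lambda_k-\delta/2$, and the others are at most $\lambda_{k+1}$. Let $\Pi_T$ now denote the PC matrix of $\Sigma_{T,T}$. Let $V\in\real^{p\times k}$ hold the corresponding eigenvectors, padded with zeros. Lemma \ref{lem:curv} gives
\begin{equation}\label{eq:phi}
\delta\,d(V)^2\le\Phi(T)\le\lb\,d(V)^2 .
\end{equation}
For $j\notin T$, put $b_j=\Sigma_{T,j}$ and $g_j=\|\Pi_Tb_j\|$. We claim that the round adds no $j\notin J$, and adds every $j\in J\setminus T$ with $g_j\ge2\tau$.

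\emph{Test (a).} Write $\hat b_j=\bar b+z$ and $\hat b_j'=\bar b'+z'$, where the means $\bar b,\bar b'$ are within $\zeta$ of $b_j$. By \eqref{eq:c1}, both $|\inner z{\bar b'}|$ and $|\inner{z'}{\bar b}|$ are at most $\nu(\|b_j\|+\zeta)$, and $|\inner z{z'}|\le\nu\|z\|\le\sqrt s\,\nu^2$. Hence
\[
\big|\inner{\hat b_j}{\hat b'_j}-\|b_j\|^2\big|\le2\chi\|b_j\|+\chi^2 .
\]
So (a) fails for $j\notin J$, where $\|b_j\|\le\eta$. It holds whenever $\|b_j\|>\eta+3\chi$.

\emph{Test (b) outside $J$.} Applying \eqref{eq:c1} to an orthonormal basis of the range of $\hat\Pi_l$ gives
\begin{equation}\label{eq:bhat}
\|\hat\Pi_l(\hat b_j-b_j)\|\le C\zeta\qquad\text{for all }j\notin T\text{ and all }l .
\end{equation}
By \eqref{eq:c2}, the batch that defines $\hat\Pi_l$ has $\|(S-\Sigma)_{T,T}\|\le\omega$. Lemma \ref{lem:pert} then gives $\|\hat\Pi_l-\Pi_T\|\le C\omega$. For $j\notin J$, \eqref{eq:leak}, \eqref{eq:inv} and \eqref{eq:phi} give $g_j\le\eta\,d(V)\le C\eta\omega$. Therefore
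\[
\|\hat\Pi_l\hat b_j\|\le C\eta\omega+C\zeta\le C\zeta<\tau,
\]
and (b) fails.

\emph{Test (b) inside $J$.} It remains to treat $j\in J\setminus T$ with $g_j\ge2\tau$ and $\|b_j\|\le\eta+3\chi$. For such $j$, \eqref{eq:par} gives
\begin{equation}\label{eq:key}
\|b_j\|\,s\nu^2\le\eta s\nu^2+3\zeta+3s^{5/4}\nu^3\le C\zeta .
\end{equation}
This is the only place where the term $s^{5/6}\mu^{-1/3}$ of $\Psi$ is needed.

Put $y=\Pi_Tb_j/g_j$, a unit vector. For batch $l$, Lemma \ref{lem:pert} gives
\[
\|\hat\Pi_lb_j\|\ge y^\top\hat\Pi_lb_j\ge g_j+y^\top\mathcal L(Z_{T,T})b_j-C\|b_j\|(\zeta+\omega^2).
\]
The last term is at most $C\zeta$ in size, by \eqref{eq:key}, $\|b_j\|\le\lb$ and $\omega^2\le2\zeta^2+2s\nu^2$.

Given $T$, the middle term is a sum of independent centred variables, one for each sample. Each is bounded by $C\|b_j\|sK^2/N_0\le C\|b_j\|s\nu^2\le C\zeta$. By Lemma \ref{lem:anti}, the middle term is at least $-C\zeta$ with probability at least $1/16$, independently over $l$. So this happens for some $l$, except with probability $(15/16)^{160\ell}\le e^{-10\ell}$. We add this exceptional event to the union bound of Step 1. For that $l$, \eqref{eq:bhat} gives $\|\hat\Pi_l\hat b_j\|\ge2\tau-C\zeta>\tau$, which proves the claim.

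\medskip\noindent\textsc{Step 5. The deficit contracts.}
Let $T^+\subseteq J$ be the set after the round, and write $d=d(V)$. The rows of $V$ vanish outside $T$, so
\begin{equation}\label{eq:miss}
d^2=\|(\Ibb-VV^\top)U\|_F^2\ge\sum_{j\in J\setminus T}\Pi_{j,j}\ge\mu\,|J\setminus T| .
\end{equation}
Put $\Gamma=V^\top\Sigma V\succeq(\lambda_k-\delta/2)\Ibb$ and $H=\Sigma V-V\Gamma$. Then $H_j=0$ for $j\in T$, and $\|H_j\|=g_j$ otherwise. The matrix $V^\perp=(\Ibb-\Pi)V$ vanishes outside the rows $J$, and
\[
\inner{V^\perp}H=\inner{V^\perp}{\Sigma V^\perp-V^\perp\Gamma}\le-\delta d^2/2 .
\]
By Cauchy--Schwarz, $\|H_J\|_F\ge\delta d/2$. Step 4 and \eqref{eq:miss} now give
\[
\|H_{T^+}\|_F^2\ge\delta^2d^2/4-4\tau^2|J\setminus T|\ge(\delta^2/4-4\epsilon)d^2\ge\delta^2d^2/8 .
\]
Let $A=\Sigma_{T^+,T^+}$ and restrict $V$ and $H$ to the rows $T^+$. Then $AV=V\Gamma+H$ and $V^\top H=0$. The matrix $A^{1/2}V\Gamma^{-1}V^\top A^{1/2}$ is an orthogonal projector, so $A\succeq AV\Gamma^{-1}V^\top A$. The right side has rank $k$, and therefore
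\[
\sum_{l\le k}\lambda_l(A)\ge\mathrm{tr}\big(\Gamma^{-1}(\Gamma^2+H^\top H)\big)\ge\mathrm{tr}\,\Gamma+\frac{\delta^2d^2}{8\lb}.
\]
With \eqref{eq:phi}, this gives $\Phi(T^+)\le\theta\,\Phi(T)$. In particular, \eqref{eq:inv} persists.

After $r$ rounds, $\Phi(T)\le\theta^r\delta/2<\delta\mu$. By \eqref{eq:phi} and \eqref{eq:miss}, $J\setminus T$ is empty, so $\hat J=J$. The total failure probability is at most $0.005+Cp^2\ell^2e^{-10\ell}\le0.01$.\qed

\subsection{Proof of Theorem \ref{thm:novel}}\label{app:novel}
The top $k$ eigenvectors of the novel covariance are supported in $J$. Restricting the data to $J$ therefore preserves them and their eigenvalues, as observed in \cite[Proposition 5.1]{BH}. By interlacing the gap does not decrease, and the correlation does not increase. Theorem \ref{thm:upper}, with dimension $|J|$, $m=1$ and $L=0$, gives the upper bound.

For the lower bound, place the single-task examples of Theorem \ref{thm:lower} on the coordinates $J$, and fill the other coordinates with independent uniform signs. The assumptions still hold. The auxiliary data are independent of the novel samples and have the same law in all these examples, so they change none of the divergences in that proof.\qed

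\end{document}
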